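\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,array}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1}}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\hA}{\widehat{\mathbf{A}}}
\newcommand{\ha}{\widehat{\mathbf{a}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ol}{\overline}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1:}}
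\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\begin{center}
{\Large Sparse Convex Clustering: Error Bounds and\\[2pt] Feature Selection from One Inequality}

\vskip 3mm
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Sparse convex clustering groups observations through an $L_q$ fusion penalty and discards features through a group-lasso penalty. Wang, Zhang, Sun and Fang stated a finite sample error bound and a selection consistency theorem for it, with $q=1$ and $q=2$. In this paper, we derive both results for $q=1$ from one elementary deterministic inequality. The proof is self-contained and uses no singular value decomposition, pseudo-inverse, Hanson--Wright inequality or KKT equations. It keeps the original constants under weaker hypotheses. For $q=2$, the two statements cannot be proved at full strength, because we show that they are false as printed. The same inequality gives the error bound for $q=2$ under a corrected tuning condition whose leading constant is sharp, and selection is restored by a condition on the feature weights.
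\end{abstract}

\section{Introduction}

Convex clustering \citep{Pelckmans2005,Hocking2011,Lindsten2011} gives every observation its own center and penalizes the differences between centers, so that clusters appear where centers coincide. For data in which most features are noise, \citet{Wang2018} added a penalty that can remove a feature entirely. Given $\bX\in\mathbb{R}^{n\times p}$, their \textit{sparse convex clustering} estimator with uniform fusion weights is the unique minimizer $\hA$ of
\begin{equation}\label{eq:obj}
Q(\bA)=\frac12\|\bX-\bA\|^2+\gamma_1F_q(\bA)+\gamma_2G(\bA),
\end{equation}
where
\[
F_q(\bA)=\sum_{i<k}\|A_{i\cdot}-A_{k\cdot}\|_q,\qquad G(\bA)=\sum_{j=1}^pu_j\|\ba_j\|.
\]
Here $A_{i\cdot}$ and $\ba_j$ are the rows and columns of $\bA$, an unmarked norm is the Euclidean or Frobenius norm, $q\in\{1,2\}$, and $\gamma_1,\gamma_2,u_j\ge0$.

The main theorem of \citet{Wang2018}, their Theorem 1, bounds the prediction error of $\hA$ for $q=1$. Their Theorem 2 is its analogue for $q=2$, and their Theorem 3 asserts that noise features are eliminated. The argument for the error bound changes variables by a singular value decomposition, solves a stationarity equation for one block of the new variables, and controls three random terms. The argument for selection then compares the orders of the terms in the KKT equations.

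In this article, we replace these steps by a single inequality, Lemma \ref{lem:key}. Its only hypothesis is that no two rows of the noise are more than $n\gamma_1$ apart. Applied to the whole matrix, it gives the error bound. Applied to one centered noise column when $q=1$, it reads $\|\ha_j\|^2\le0$, which is the selection theorem. The outcome for the three theorems of \citet{Wang2018} is as follows.
\begin{itemize}
\item Their Theorem 1 is proved in full, with a threshold for $\gamma_1$ that is smaller by a factor $\sqrt{2n}$.
\item Their Theorem 2 is proved for $p\le(8-o(1))\,n\log\{p\binom n2\}$, and for all $p$ under a corrected threshold. As printed, it is false once $8$ is replaced by any larger constant.
\item Their Theorem 3 is proved for $q=1$, under their standing convention that features are centered. It is false without centering, and it is false for $q=2$, for which we give a substitute.
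\end{itemize}

\subsection{Related Work}

The analysis of \citet{Wang2018} builds on that of \citet{Tan2015}, who treated $\gamma_2=0$. This line of work continues with learned feature weights \citep{Chakraborty2023}, a nuclear norm penalty \citep{Lin2024}, and general affinity graphs \citep{Rosen2026}. For $q=2$ and $\gamma_2=0$, the last paper already allows $\gamma_1$ of order $\sigma\sqrt{p\log(np)}/n$, through a bound phrased in terms of the pseudo-inverse of the incidence matrix.

The shortest earlier argument we know for a bound of this kind is that of \citet{Hutter2016} for total variation denoising, which adapts lasso arguments of \citet{Giraud2014} and \citet{Dalalyan2017}. It gives an oracle inequality on any connected graph. On the complete graph it covers \eqref{eq:obj} with $p=1$, $\gamma_2=0$ and Gaussian noise. We borrow its outline: use optimality, split off the mean of the noise, and apply the inequalities of H\"older and Young. Table \ref{tb:compare} shows what is removed. In particular, selection no longer needs an argument of its own.

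\begin{table}[!htb]
\centering\small
\caption{The tools used at each step, for $q=1$.}\label{tb:compare}
\vspace{6pt}
\begin{tabular}{L{2.6cm}L{4.3cm}L{3.8cm}L{3.5cm}}
\hline
Step & \citet{Wang2018} & \citet{Hutter2016} & This paper\\
\hline
Fusion penalty & SVD, change of variables, pseudo-inverse & Pseudo-inverse, Laplacian spectrum & Expanding a sum over pairs\\
Noise means & Hanson--Wright inequality & Gaussian tail ($p=1$) & Markov's inequality\\
Group penalty & Stationarity equation, a third tail bound & Not treated & Triangle inequality\\
Selection & Asymptotics of the KKT equations & Not treated & Lemma \ref{lem:key} with $p=1$\\
\hline
\end{tabular}
\end{table}

The individual ingredients are known. The pairwise identity \eqref{eq:pair} is classical, and is equivalent to Lemma 1(ii) of \citet{Tan2015}. That a set of points fuses once $\gamma_1$ exceeds its diameter divided by its size is noted after their Lemma 5, and it underlies the recovery theorems of \citet{Panahi2017}, \citet{Sun2021} and \citet{Lin2024}. Lemma \ref{lem:key} makes this fusion criterion and the error bound two cases of one inequality. Our tail bound uses the standard Gaussian linearization, as in \citet{Hsu2012}. We are not aware of an earlier record of the counterexamples.

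\subsection{Paper Organization}

Section \ref{sec:main} describes the model, the statements under study and the key lemma. Section \ref{sec:thm} gives the theorems and the counterexamples. Section \ref{sec:practical} draws consequences for weights and tuning, and Section \ref{sec:summary} concludes. All proofs are in the Appendix.

\section{Sparse Convex Clustering}\label{sec:main}

\subsection{Model}

For a matrix or column vector $\bB$, let $\ol\bB$ be obtained by replacing each entry by the mean of its column. The noise matrix $\bE=(\beps_1,\ldots,\beps_p)$ has independent entries with
\[
\mathbb{E}\exp(tE_{ij})\le\exp(\sigma^2t^2/2),\qquad t\in\mathbb{R}.
\]
This is the sense in which \citet{Wang2018} use sub-Gaussian noise with variance $\sigma^2$; see their Lemma S.2. They center the features in their Section 2.1, but write the model without centering in their Section 3. We therefore treat both
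\[
\text{\textit{raw data}: }\ \bX=\bA_0+\bE,\qquad\quad
\text{\textit{centered data}: }\ \bX=\bA_0+\bE-\ol\bE\ \text{ with }\ \ol{\bA_0}=\bzero .
\]
A result applies to both unless one is named. Let $\cA=\{j:\ba_{0j}\ne\bzero\}$ be the set of informative features, $\bu=(u_j)_{j\le p}$ and $\bu_\cA=(u_j)_{j\in\cA}$. Put
\[
M=p\binom n2,\qquad L=\log M .
\]
We assume $M>1$, since the probability bounds are otherwise empty.

In this notation, Theorems 1 and 2 of \citet{Wang2018} assert the following for $q=1$ and $q=2$, respectively. If
\begin{equation}\label{eq:old}
\gamma_1>4\sigma\sqrt{L/n},
\end{equation}
then, with probability at least $1-c_3$,
\begin{equation}\label{eq:oldbound}
\frac{1-\gamma_2}{2np}\|\hA-\bA_0\|^2\le\frac{3\gamma_1}{2np}F_q(\bA_0)+\frac{\gamma_2\|\bu\|^2}{2np}
+\sigma^2\left[\frac1n+\sqrt{\frac{\log(np)}{n^2p}}\right]+\frac1{np}.
\end{equation}
Here, for some positive constants $c_1$ and $c_2$,
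\[
c_3=\frac2M+\exp\left\{-\min\left(c_1\log(np),\,c_2\sqrt{p\log(np)}\right)\right\}+2\exp\left(-\frac{np}{2\sigma^2\gamma_2^2\|\bu\|_1^2}\right).
\]
Their Theorem 3 asserts, for either $q$, that $P(\ha_j=\bzero)\to1$ for each $j\notin\cA$ as $n,p\to\infty$, provided that \eqref{eq:old} holds and
\begin{equation}\label{eq:oldsel}
\gamma_1F_1(\bA_0)=o(np),\qquad\gamma_2\to0,\qquad\gamma_2\|\bu\|_1^2=o(np).
\end{equation}
We call these three statements W1, W2 and W3.

\subsection{Key Inequality}

Let $\|\cdot\|_\dag$ be the norm dual to $\|\cdot\|_q$, that is, $\|\cdot\|_\infty$ for $q=1$ and $\|\cdot\|_2$ for $q=2$. Define the diameter of a matrix by
$D_q(\bZ)=\max_{i<k}\|Z_{i\cdot}-Z_{k\cdot}\|_\dag$. Centering does not change it. The following lemma involves no probability.

\begin{lemma}\label{lem:key}
For any $\bX,\bB\in\mathbb{R}^{n\times p}$ with $D_q(\bX-\bB)\le n\gamma_1$, the minimizer of \eqref{eq:obj} satisfies
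\[
\|\hA-\bB\|^2\le2\gamma_1F_q(\bB)+\langle\ol\bX-\ol\bB,\hA-\bB\rangle+\gamma_2\{G(\bB)-G(\hA)\}.
\]
\end{lemma}

The idea is that the centered part of $\bX-\bB$ acts only through differences of rows, and these differences are what $F_q$ charges for. The group penalty is carried along unchanged.

\section{Theoretical Properties}\label{sec:thm}

Taking $\bB=\bA_0$ in Lemma \ref{lem:key} leads to the two error bounds. Let
\[
\delta=\frac2M+\exp\left\{-\frac12\sqrt{p\log(np)}\right\}.
\]

\begin{theorem}\label{thm:1}
Let $q=1$ and $\gamma_1\ge\sigma\sqrt{8L}/n$. With probability at least $1-\delta$,
\begin{equation}\label{eq:bound}
\frac{1-\gamma_2}{2np}\|\hA-\bA_0\|^2\le\frac{3\gamma_1}{2np}F_q(\bA_0)+\frac{\gamma_2\|\bu_\cA\|^2}{2np}
+\sigma^2\left[\frac1n+\sqrt{\frac{\log(np)}{n^2p}}\right].
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:2}
Let $q=2$ and $\gamma_1\ge\sigma(\sqrt{2p}+\sqrt{8L})/n$. Then \eqref{eq:bound} holds with probability at least $1-\delta$.
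\end{theorem}

\begin{remark}\label{rem:full}
Theorem \ref{thm:1} contains W1. The threshold in \eqref{eq:old} is $\sqrt{2n}$ times ours, \eqref{eq:bound} implies \eqref{eq:oldbound}, and $\delta\le c_3$ for all $c_1>0$ and $0<c_2\le1/2$. (In W1 these are the unspecified constants of the Hanson--Wright inequality, where the tail of a $\chi_1^2$ variable rules out $c_2>1/2$.) Likewise, Theorem \ref{thm:2} contains W2 whenever $p\le(\sqrt{8n}-2)^2L$, because \eqref{eq:old} then implies its hypothesis.
\end{remark}

\begin{remark}
The last term of $c_3$ has no counterpart in $\delta$. In \citet{Wang2018} it comes from the inner product of the noise with a gradient of $G$ at $\hA$. That product is bounded there by a tail inequality for fixed vectors, although the gradient depends on the noise. Since we never differentiate $G$, the shorter proof also closes this gap.
\end{remark}

We turn to feature selection. For $q=1$ the objective is a sum over columns, so Lemma \ref{lem:key} can be used on one column at a time.

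\begin{theorem}\label{thm:3}
(i) Let $q=1$ and $\gamma_1\ge\sigma\sqrt{8L}/n$. With probability at least $1-2/M$, every column $\ha_j$ with $j\notin\cA$ is zero if the data are centered, and constant if the data are raw.

(ii) Let $q=2$. With probability at least $1-1/M$, we have $\ha_j=\bzero$ for every $j\notin\cA$ such that $\gamma_2u_j\ge\sigma(\sqrt n+2\sqrt L)$.
\end{theorem}

\begin{remark}
Part (i) contains W3 for $q=1$ and centered data. It holds in finite samples, treats all noise features at once, and needs none of the conditions \eqref{eq:oldsel}. Like W3, it makes no claim that informative features are retained.
\end{remark}

The remaining parts of W2 and W3 fail, and one family of examples shows this.

\begin{proposition}\label{prop:counter}
Let the noise be i.i.d.\ $N(0,\sigma^2)$, fix $\sigma>0$ and $\kappa>4$, and let $n,p\to\infty$ with $L=o(p)$. Take $\gamma_1=\kappa\sigma\sqrt{L/n}$, $\gamma_2=1/p$ and $u_j\equiv1$. Let the only informative column be $\ba_{01}=\mu(\mathbf{e}_1-\bone_n/n)$, where $\mathbf{e}_1$ is the first unit vector and $0<\mu\le4n\gamma_1$. Then \eqref{eq:old} and \eqref{eq:oldsel} hold and $c_3\to0$. Nevertheless:
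\begin{enumerate}
\item[(a)] If $q=2$ and $\liminf p/(nL)>\kappa^2/2$, then \eqref{eq:oldbound} fails with probability tending to one.
\item[(b)] If $q=2$, and either $p/(nL)\to\infty$ or $\mu=4n\gamma_1$, then $P(\ha_j\text{ is constant})\to0$ for each $j\ge2$.
\item[(c)] For raw data and either $q$, $P(\ha_j=\bzero)\to0$ for each $j\ge2$.
\end{enumerate}
\end{proposition}

For instance, with $q=2$, the choice $p=n^2$, $\kappa=5$, $\mu=\sigma$ refutes both W2 and W3 with a bounded signal. The choice $p=n$, $\mu=4n\gamma_1$ shows that W3 can fail even where W2 is true.

\section{Practical Issues}\label{sec:practical}

\subsection{Selection of Weights}

The events used to prove Theorems \ref{thm:1}--\ref{thm:3} do not involve $\gamma_2$ or $\bu$. These may therefore depend on the data, as do the adaptive weights recommended by \citet{Wang2018}. Moreover, \eqref{eq:bound} contains only $\bu_\cA$. The large weights on noise features required by Theorem \ref{thm:3}(ii) thus cost nothing in the error bound.

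\subsection{Selection of Tuning Parameters}

For $q=2$ and $L=o(p)$, Theorem \ref{thm:2} asks for $n\gamma_1\ge(1+o(1))\sigma\sqrt{2p}$. The hypothesis of Proposition \ref{prop:counter}(a) says exactly that $\limsup n\gamma_1/(\sigma\sqrt{2p})<1$, so the constant $\sqrt2$ cannot be lowered. Taking $\kappa$ near $4$ shows that W2 fails along every sequence with $n\to\infty$ and $\liminf p/(nL)>8$, which matches Remark \ref{rem:full}. The discrepancy can be traced to Lemma 7 of \citet{Tan2015}, on which the proof of W2 relies. In the present scaling that lemma requires $\gamma_1\ge4\sigma\sqrt{pL/n}$, and the factor $\sqrt p$ is missing from \eqref{eq:old}.

\section{Summary}\label{sec:summary}

For the $L_1$ fusion norm, both the error bound and the selection theorem of sparse convex clustering follow from strong convexity, a pairwise identity and elementary tail bounds. For the $L_2$ fusion norm, the same argument proves the error bound down to an asymptotically sharp threshold, while selection needs an additional hypothesis. Like the statements of \citet{Wang2018}, our results are limited to uniform fusion weights.

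\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

The first two proofs below form the whole proof of the main theorem.

\pf{Lemma \ref{lem:key}}
Put $\bZ=\bX-\bB$ and $\bD=\hA-\bB$. Since $Q$ is $1$-strongly convex with minimizer $\hA$, we have $\frac12\|\bD\|^2\le Q(\bB)-Q(\hA)$, that is,
\[
\|\bD\|^2\le\langle\bZ,\bD\rangle+\gamma_1\{F_q(\bB)-F_q(\hA)\}+\gamma_2\{G(\bB)-G(\hA)\}.
\]
Expanding the sum over pairs, and then using H\"older's inequality and the triangle inequality,
\begin{equation}\label{eq:pair}
\langle\bZ-\ol\bZ,\bD\rangle=\frac1n\sum_{i<k}\langle Z_{i\cdot}-Z_{k\cdot},\Delta_{i\cdot}-\Delta_{k\cdot}\rangle
\le\gamma_1F_q(\bD)\le\gamma_1\{F_q(\hA)+F_q(\bB)\}.
\end{equation}
Adding the two displays proves the lemma. \done

\pf{Theorem \ref{thm:1}}
Put $\bD=\hA-\bA_0$ and suppose that $D_q(\bE)\le n\gamma_1$. The matrix $\ol\bX-\ol{\bA_0}$ is $\ol\bE$ or $\bzero$, and $G(\bA_0)-G(\hA)\le\sum_{j\in\cA}u_j\|\ha_j-\ba_{0j}\|\le\|\bu_\cA\|\|\bD\|$. Hence Lemma \ref{lem:key} with $\bB=\bA_0$ gives
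\[
\|\bD\|^2\le2\gamma_1F_q(\bA_0)+\|\ol\bE\|\|\bD\|+\gamma_2\|\bu_\cA\|\|\bD\|.
\]
Multiply by $\frac34$. Apply $\frac34ab\le\frac9{16}a^2+\frac14b^2$ to the second term on the right, and $\frac34ab\le\frac12a^2+\frac12b^2$ to the third:
\[
\frac{1-\gamma_2}2\|\bD\|^2\le\frac{3\gamma_1}2F_q(\bA_0)+\frac{\gamma_2}2\|\bu_\cA\|^2+\frac9{16}\|\ol\bE\|^2 .
\]
After division by $np$, this yields \eqref{eq:bound} provided that $\frac9{16}\|\ol\bE\|^2\le\sigma^2(p+s)$, where $s=\sqrt{p\log(np)}$. It remains to bound the probabilities that the two conditions on $\bE$ fail.

\textbf{Bound for $D_1(\bE)$.} Each of the $M$ differences $E_{ij}-E_{kj}$ is sub-Gaussian with parameter $2\sigma^2$. By the Chernoff bound and a union bound,
\begin{equation}\label{eq:diam}
P\{D_1(\bE)>\sigma\sqrt{8L}\}\le2Me^{-2L}=2/M .
\end{equation}

\textbf{Bound for $\|\ol\bE\|$.} Let $\by\in\mathbb{R}^d$ have independent coordinates with $\mathbb{E}e^{ty_j}\le e^{t^2/2}$ for all $t$, and let $g\sim N(0,1)$ be independent of $\by$. For $0<\lambda<1$,
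\[
\mathbb{E}e^{\lambda y_j^2/2}=\mathbb{E}e^{\sqrt\lambda\,gy_j}\le\mathbb{E}e^{\lambda g^2/2}=(1-\lambda)^{-1/2},
\]
so Markov's inequality gives
\begin{equation}\label{eq:markov}
P(\lambda\|\by\|^2>t)\le(1-\lambda)^{-d/2}e^{-t/2}.
\end{equation}
Take $d=p$ and $y_j=\sum_iE_{ij}/(\sigma\sqrt n)$, so that $\|\ol\bE\|^2=\sigma^2\|\by\|^2$. With $\lambda=\frac9{16}$ and $t=p+s$, the right side of \eqref{eq:markov} is $\{16/(7e)\}^{p/2}e^{-s/2}\le e^{-s/2}$. The two probabilities sum to at most $\delta$. \done

\pf{Theorem \ref{thm:2}}
Only \eqref{eq:diam} has to be replaced. For $r>0$, take $\lambda=1-d/(\sqrt d+r)^2$ and $t=2r\sqrt d+r^2$ in \eqref{eq:markov}:
\begin{equation}\label{eq:norm}
P(\|\by\|>\sqrt d+r)\le(1+r/\sqrt d)^de^{-r\sqrt d-r^2/2}\le e^{-r^2/2}.
\end{equation}
Apply this with $r=2\sqrt L$ to each vector $(E_{i\cdot}-E_{k\cdot})/(\sigma\sqrt2)$. A union bound gives
$P\{D_2(\bE)>\sigma(\sqrt{2p}+\sqrt{8L})\}\le\binom n2M^{-2}\le1/M$. \done

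\pf{Theorem \ref{thm:3}}

\textbf{Case 1: $q=1$.} The objective is a sum over columns, so $\ha_j$ minimizes \eqref{eq:obj} for the one-column data $\bx_j$. By \eqref{eq:diam}, with probability at least $1-2/M$ we have $D_1(\bx_j)=D_1(\beps_j)\le n\gamma_1$ for all $j\notin\cA$. For centered data, Lemma \ref{lem:key} with $\bB=\bzero$ gives $\|\ha_j\|^2\le0$.

For raw data, take instead the constant vector $\bB=\ol{\ha_j}$, for which $D_1(\bx_j-\bB)=D_1(\bx_j)$. Then $F_1(\bB)=0$, the vector $\ha_j-\bB$ is orthogonal to constant vectors, and $\|\bB\|\le\|\ha_j\|$. Lemma \ref{lem:key} gives $\|\ha_j-\bB\|^2\le0$.

\textbf{Case 2: $q=2$.} By \eqref{eq:norm}, with probability at least $1-pM^{-2}\ge1-1/M$ we have $\|\bx_j\|\le\|\beps_j\|\le\sigma(\sqrt n+2\sqrt L)$ for all $j\notin\cA$. For $j$ as in the statement, this gives $\|\bx_j\|\le\gamma_2u_j$. Let $\bB$ be $\hA$ with its $j$-th column set to zero. Since $F_2(\bB)\le F_2(\hA)$,
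\[
0\ge Q(\hA)-Q(\bB)\ge\tfrac12\|\ha_j\|^2-\langle\bx_j,\ha_j\rangle+\gamma_2u_j\|\ha_j\|\ge\tfrac12\|\ha_j\|^2 .
\]
Hence $\ha_j=\bzero$. \done

\pf{Proposition \ref{prop:counter}}
For both values of $q$ we have $F_q(\bA_0)=(n-1)\mu$, so $\gamma_1F_q(\bA_0)/(np)\le4\kappa^2\sigma^2L/p\to0$. Also $\gamma_2\|\bu\|_1=\gamma_2\|\bu\|^2=1$ and $\gamma_2\|\bu\|_1^2=p$. Thus \eqref{eq:old} and \eqref{eq:oldsel} hold, $c_3\to0$, and the right side of \eqref{eq:oldbound} tends to zero.

Let $\bR=\bX-\hA$. Both penalties are seminorms, so letting $t\downarrow0$ in $\{Q(\hA+t\bB)-Q(\hA)\}/t\ge0$ gives
\begin{equation}\label{eq:res}
\langle\bR,\bB\rangle\le\gamma_1F_q(\bB)+\gamma_2G(\bB)\qquad\text{for all }\bB .
\end{equation}
Choose for $\bB$ a matrix whose only nonzero entry is $\pm1$, and then one whose only nonzero column is $\pm\bone_n$. This gives
\begin{equation}\label{eq:entries}
|R_{ij}|\le n\gamma_1+\gamma_2,\qquad\Big|\sum_iR_{ij}\Big|\le\gamma_2\sqrt n .
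\end{equation}

\textbf{Part (a).} By the identity in \eqref{eq:pair}, $\sum_{i<k}\|R_{i\cdot}-R_{k\cdot}\|^2\le n\|\bR\|^2$. The Cauchy--Schwarz inequality then gives $F_2(\bR)\le n\sqrt{n/2}\,\|\bR\|$ and $G(\bR)\le\sqrt p\,\|\bR\|$. Taking $\bB=\bR$ in \eqref{eq:res}, we get $\|\bR\|\le\gamma_1n\sqrt{n/2}+\gamma_2\sqrt p$. Therefore
\[
\frac{\|\hA-\bA_0\|}{\sqrt{np}}\ge\frac{\|\bX-\bA_0\|}{\sqrt{np}}-\kappa\sigma\sqrt{\frac{nL}{2p}}-\frac{\gamma_2}{\sqrt n}.
\]
The variable $\|\bX-\bA_0\|^2/\sigma^2$ is $\chi^2$ with $np$ or $(n-1)p$ degrees of freedom, so the first term on the right tends to $\sigma$ in probability. By hypothesis, $\limsup\kappa\sqrt{nL/(2p)}<1$. Hence the left side of \eqref{eq:oldbound} exceeds a positive constant with probability tending to one.

\textbf{Part (b).} We first show that, with probability tending to one,
\begin{equation}\label{eq:alone}
d_k:=\|\widehat A_{1\cdot}-\widehat A_{k\cdot}\|>0\qquad\text{for all }k\ge2 .
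\end{equation}
Suppose that $p/(nL)\to\infty$. Taking for $\bB$ in \eqref{eq:res} the matrix $\bR$ with all rows but the $i$-th set to zero gives $\|R_{i\cdot}\|\le n\gamma_1+\gamma_2\sqrt p=o(\sqrt p)$. The noise columns contribute a $2\sigma^2\chi^2_{p-1}$ variable to $\|X_{1\cdot}-X_{k\cdot}\|^2$. By Chebyshev's inequality, $\|X_{1\cdot}-X_{k\cdot}\|\ge\sigma\sqrt{p-1}$ for all $k\ge2$, except with probability at most $8n/(p-1)\to0$. This proves \eqref{eq:alone} in the first case.

Suppose instead that $\mu=4n\gamma_1$. By \eqref{eq:diam}, with probability at least $1-2/M$ we have $X_{11}-X_{k1}\ge3n\gamma_1$ for all $k\ge2$. Then \eqref{eq:entries} gives $\widehat A_{11}-\widehat A_{k1}\ge n\gamma_1-2\gamma_2>0$ for large $n$, which again proves \eqref{eq:alone}.

Now assume \eqref{eq:alone} and that $\ha_j$ is constant. Adding $t$ to $\widehat A_{1j}$ changes each $d_k$ to $(d_k^2+t^2)^{1/2}=d_k+O(t^2)$. It therefore increases $Q$ by at most $-tR_{1j}+\gamma_2|t|+O(t^2)$, and minimality forces $|R_{1j}|\le\gamma_2$. Since $\ha_j$ is constant, \eqref{eq:entries} yields
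\[
\Big|X_{1j}-\frac1n\sum_iX_{ij}\Big|=\Big|R_{1j}-\frac1n\sum_iR_{ij}\Big|\le2\gamma_2 .
\]
For $j\ge2$ the left side is the absolute value of an $N(0,\sigma^2(1-1/n))$ variable. As $\gamma_2\to0$, the probability of this event tends to zero.

\textbf{Part (c).} If the data are raw, $j\ge2$ and $\ha_j=\bzero$, then the $j$-th column of $\bR$ is $\beps_j$. By \eqref{eq:entries}, the $N(0,\sigma^2)$ variable $\sum_iE_{ij}/\sqrt n$ then lies in $[-\gamma_2,\gamma_2]$. The probability of this tends to zero. \done

\end{document}
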